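# Covariance-Matched Perturbation Gives Near-Optimal Time-Averaged Sharpness for Smoothed Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Random weight perturbation needs only one gradient per step. However, isotropic Gaussian noise of radius $\delta$ can leave a $G$-Lipschitz loss on $\mathbb R^d$ with smoothed curvature of order $G\sqrt d/\delta$. Zhang et al. proposed drawing the noise from the running covariance of the gradients. We prove that a variant of their rule, with an isotropic floor, removes the factor $\sqrt d$ after $O(d\log d)$ steps. For any Lipschitz loss, any base optimizer, and unbiased stochastic gradients with second moment at most $G^2$, the curvature of the smoothed loss, averaged in mean square over $T$ steps, is
$$\tilde O\Big(\frac G\delta\sqrt{1+d/T}\Big)$$
in all directions simultaneously. No smoothness, convexity or eigengap is assumed. In the worst case over this class, no adaptive Gaussian rule improves the bound by more than a logarithmic factor, and the long-run constant is within $\sqrt2$ of optimal. A rank-$r$ version pays a factor determined by the spectral tail of recent gradients. The proof rests on a Cramér–Rao inequality for the derivative of the matrix logarithm.

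## 1 Introduction

Perturbing the weights before computing a gradient is a standard way to seek flat solutions. Sharpness-Aware Minimization (SAM) [2] chooses the perturbation adversarially and uses two gradients per step. Random perturbation [3, 4] uses one, but needs a much larger radius. Li et al. [4] report a gap of about two orders of magnitude.

Theory has a corresponding gap. Isotropic smoothing of a $G$-Lipschitz loss at radius $\delta$ guarantees curvature $O(G\sqrt d/\delta)$ [5, 6], whereas the max–min envelope of Lasry and Lions [8] achieves $O(G/\delta)$. Kornowski and Shamir [7] showed that, under a mild invariance assumption, no efficient black-box method closes this gap on all of $\mathbb R^d$.

Zhang et al. [1] introduced SPAS, a random perturbation for heterogeneous federated learning whose covariance follows that of recent gradients. In their experiments it performs about as well as SAM, lowers the top Hessian eigenvalue, and can be attached to many training methods. Their generalization bound contains that eigenvalue, but their analysis does not show that the method controls it. This leaves the central question open: *does matching the gradient covariance provably control curvature, and can any other Gaussian rule do better?*

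Our starting point is that the gradients used to estimate the covariance are themselves evaluated at perturbed weights. The method is therefore a feedback loop. Curvature turns perturbation variance into gradient variance, and the update returns gradient variance to the perturbation with a gain $\sigma^2$. In a direction with curvature above $1/\sigma$, the variance grows until that curvature is smoothed away. Turning this picture into a theorem is difficult because the smoothed Hessian can change at every step and need not commute with the covariance. We handle both problems by using the matrix logarithm of the covariance as a potential.

We make the following contributions, all for Lipschitz losses and unbiased gradients with bounded second moment.

- **A curvature ceiling.** With an isotropic floor and slow averaging, the loop holds the long-run, time-averaged sharpness of the smoothed loss below approximately $2/(\sqrt\pi\,\sigma)$. This holds for every base optimizer, even if the loss changes during training (Theorem 2).
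- **The minimax trade-off.** Among adaptive Gaussian rules of radius $\delta$, the best worst-case value of this sharpness after $T$ steps is $\tilde\Theta\big((G/\delta)\sqrt{1+d/T}\big)$. Covariance matching attains it. Rules that ignore the gradients stay at $\Omega(G\sqrt d/\delta)$ for all $T$ (Theorem 3).
- **Low rank and optimization.** We give a version with $O(dr)$ memory whose extra cost depends on the spectral tail of recent gradients (Theorem 4). We also combine the ceiling with convex and nonconvex convergence guarantees (Theorem 5).

## 2 Related Work

**Randomized Smoothing.** The bound $G\sqrt d/\delta$ is classical [5, 6] and underlies analyses of random weight perturbation [3, 4]. For structured losses, Even and Massoulié [9] replace $d$ by an effective dimension, using a fixed covariance derived from the data. Our bound needs no such structure. It is consistent with the impossibility theorem of [7] because it controls curvature only near the iterates. Smoothing has also been used to find second-order Goldstein stationary points [14, 15], where the aim is a lower bound on curvature.

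**Adaptive Perturbation and Flat Minima.** The sampling principle that we analyze is due to [1]. Guided evolution strategies [10] also sample along recent gradient directions, for the purpose of gradient estimation. The adaptive scheme of [4] shrinks the noise where past gradients were large, which reverses the sign of our feedback. SAM is known to reduce the top eigenvalue near a manifold of minimizers, under smoothness and an eigengap [11]. Gradient descent has its own ceiling $2/\eta$, set by the learning rate $\eta$ [12, 13]. Those works study the unsmoothed Hessian of a smooth loss under specific optimizers.

**Techniques.** The static bound in Theorem 1 applies the Cramér–Rao variance inequality in the form used by Cacoullos [16]. Matrix-logarithm potentials are familiar from online learning [17], and our concentration step follows Lieb [18] and Tropp [19]. The low-rank update is Frequent Directions [20], with the discarded mass returned to the diagonal as in [21]. The nonconvex optimizer adapts the online-to-nonconvex conversion of [22]. Oracles that rarely reveal a gradient appear in [23]. The main new ingredient is Lemma 1, which we have not seen elsewhere.

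## 3 Methodology

### 3.1 Problem Definition

Consider one client with weights in $\mathbb R^d$. Let $(\mathcal F_t)$ be its history and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. At step $t$, the loss $L_t$, the weights $w_t$ and a covariance $\Sigma_t\succ0$ are $\mathcal F_t$-measurable. The client draws $\epsilon_t\sim\mathcal N(0,\Sigma_t)$, conditionally on $\mathcal F_t$, and receives a stochastic gradient $g_t$ at $w_t+\epsilon_t$. Both become part of $\mathcal F_{t+1}$.

We place no restriction on how $w_{t+1}$ and $L_{t+1}$ are produced. The model therefore allows momentum, adaptive step sizes, server aggregation, and distillation terms that change between rounds.

The function being trained is the smoothed loss. We write
$$L^\Sigma(x)=\mathbb E_{\epsilon\sim\mathcal N(0,\Sigma)}L(x+\epsilon),\qquad H_t=\nabla^2L_t^{\Sigma_t}(w_t).$$
A rule has *radius at most $\delta$* if $\frac1T\sum_{t\le T}\mathbb E\operatorname{tr}\Sigma_t\le\delta^2$. The *time-averaged sharpness* is
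$$S_T=\max_P\Big(\frac1{T\operatorname{rank}P}\sum_{t=1}^T\|PH_tP\|_F^2\Big)^{1/2},\tag{1}$$
where $P$ ranges over nonzero orthogonal projectors. Unmarked matrix norms are operator norms.

If $H_t\equiv H$, then $S_T=\|H\|$. In general, rank-one projectors give
$$\Big\|\frac1T\sum_tH_t\Big\|\le\max_{\|v\|=1}\Big(\frac1T\sum_t(v^\top H_tv)^2\Big)^{1/2}\le S_T.\tag{2}$$
Thus $S_T$ cannot be made small by cancellation between positive and negative curvature at different times. If the ranges of all $H_t$ lie in one $k$-dimensional subspace, then also $\frac1T\sum_t\|H_t\|^2\le kS_T^2$.

### 3.2 Self-Consistent Perturbation

We follow the three-part design of [1].

#### 3.2.1 Representation

We store $\Sigma_t=\rho_tI+B_t$, where $B_t\succeq0$ has rank at most $r$ and $\rho_t\ge s^2$. The floor $s>0$ probes directions that no gradient has revealed yet.

#### 3.2.2 Generation

Ideally, the covariance would match the second moment of the gradients that it generates. This condition alone forces bounded curvature.

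**Theorem 1 (Self-consistent covariance).** *Let $L$ be $G$-Lipschitz, $w\in\mathbb R^d$ and $\sigma,s>0$. The equation*
$$\Sigma=s^2I+\sigma^2\,\mathbb E_{\epsilon\sim\mathcal N(0,\Sigma)}\big[\nabla L(w+\epsilon)\nabla L(w+\epsilon)^\top\big]\tag{3}$$
*has a solution $\Sigma\succ0$. Every such solution satisfies $\operatorname{tr}\Sigma\le ds^2+\sigma^2G^2$ and $\|\nabla^2L^\Sigma(w)\|<1/\sigma$.*

#### 3.2.3 Adaptation

Algorithm 1 replaces the expectation in Eq. (3) by a moving average. Eigenvalues $\lambda_i$ are listed in decreasing order, and $(\cdot)_+$ sets negative eigenvalues to zero.

> **Algorithm 1: Self-Consistent Perturbation**
>
> **Input:** gain $\sigma>0$, floor $s>0$, rate $\gamma\in(0,\frac12]$, rank $r\le d$. Set $\rho_1=s^2$ and $B_1=0$. For $t=1,2,\dots$:
>
> 1. Draw $\epsilon_t\sim\mathcal N(0,\rho_tI+B_t)$, obtain $g_t$, and pass it to the base optimizer.
> 2. Set $\tilde B_t=(1-\gamma)B_t+\gamma\sigma^2g_tg_t^\top$ and $\nu_t=\lambda_{r+1}(\tilde B_t)$, with $\nu_t=0$ if $r=d$.
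> 3. Set $B_{t+1}=(\tilde B_t-\nu_tI)_+$ and $\rho_{t+1}=(1-\gamma)\rho_t+\gamma s^2+\nu_t$.

For $r=d$, this gives
$$\Sigma_t=s^2I+\sigma^2C_t,\qquad C_t=\gamma\sum_{j<t}(1-\gamma)^{t-1-j}g_jg_j^\top.\tag{4}$$
For every $r$, we have $B_{t+1}+\nu_tI\succeq\tilde B_t$, and hence
$$\Sigma_t\succeq s^2I,\qquad\Sigma_{t+1}\succeq(1-\gamma)\Sigma_t+\gamma\sigma^2g_tg_t^\top.\tag{5}$$

### 3.3 Discussion

Each step uses one gradient, $O(dr)$ memory and $O(dr^2)$ arithmetic. Algorithm 1 differs from SPAS in three ways. It has a floor, it truncates by a sketch instead of Oja's rule, and it does not rescale by the most recent gradient norm. Our theorems do not cover SPAS verbatim.

Theorem 1 does not imply that the moving average converges. The analysis below does not need convergence.

## 4 Theoretical Analysis

**Assumption 1.** *Each $L_t$ is $G$-Lipschitz.*

**Assumption 2.** *Almost surely, $\mathbb E[g_t\mid\mathcal F_t,\epsilon_t]=\nabla L_t(w_t+\epsilon_t)$ and $\mathbb E[\|g_t\|^2\mid\mathcal F_t,\epsilon_t]\le G^2$.*

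The gradient in Assumption 2 exists almost surely by Rademacher's theorem.

We also control curvature near the iterates. Let $S_T(m)$ be the supremum of (1) when $H_t$ is replaced by $\nabla^2L_t^{\Sigma_t}(w_t+h_t)$, taken over all shifts with $h_t^\top\Sigma_t^{-1}h_t\le m^2$. Thus $S_T(0)=S_T$. Put $c_m=e^{m^2}(1+m^2)$.

**Theorem 2 (Curvature ceiling).** *Suppose that Assumptions 1–2 and Eq. (5) hold, with $0<\gamma\le\frac12$. Define*
$$\beta=\frac2{\sqrt\pi\,\sigma}\sqrt{1+\frac{4\gamma\sigma^2G^2}{s^2}}.$$
*For any $p\in(0,1)$, with probability at least $1-p$, for all $T\ge1$ and $m\ge0$,*
$$S_T(m)^2\le c_m\beta^2\Big(1+\frac1{\gamma T}\log\frac{d\,\|\Sigma_{T+1}\|}{p\,s^2}\Big).\tag{6}$$
*If $\mathbb E\operatorname{tr}\Sigma_{T+1}\le\delta^2$, then also*
$$\mathbb E\,S_T(m)^2\le c_m\beta^2\Big(1+\frac1{\gamma T}\log\frac{d\,\delta^2}{s^2}\Big).\tag{7}$$

The hypotheses are unchanged by a shift of time, so the theorem applies to a window starting at any fixed step.

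**Theorem 3 (Minimax trade-off).** *Fix $d,T\ge1$ and $G,\delta>0$.*

*(a) For $\kappa\in(0,\frac12]$, let $\Lambda=\log(d^2/\kappa)$ and run Algorithm 1 with $r=d$ and*
$$s^2=\frac{\kappa\delta^2}d,\qquad\sigma^2=\frac{(1-\kappa)\delta^2}{G^2},\qquad\gamma=\frac12\sqrt{\frac{\kappa\Lambda}{dT}}.$$
*Under Assumptions 1–2, its radius is at most $\delta$ and*
$$\big(\mathbb E\,S_T(m)^2\big)^{1/2}\le\frac{2\sqrt{c_m}}{\sqrt{\pi(1-\kappa)}}\,\frac G\delta\Big(1+2\sqrt{\frac{d\Lambda}{\kappa T}}\Big).\tag{8}$$

*(b) Consider any randomized rule that chooses $\Sigma_t\succ0$ from past perturbations and gradients, and has radius at most $\delta$ on every instance satisfying Assumptions 1–2. There is such an instance, with a fixed convex loss and $w_t\equiv0$, on which*
$$\mathbb E\,S_T\ge\sqrt{\frac2\pi}\,\frac G\delta\,\max\Big\{1,\sqrt{\frac d{8T}}\Big\}.\tag{9}$$

*(c) If the rule in (b) ignores the gradients, there is such an instance with $\mathbb E\,S_T\ge\sqrt{2d/\pi}\;G/\delta$.*

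Letting $T\to\infty$ and then $\kappa\to0$, the constant in Eq. (8) at $m=0$ tends to $2/\sqrt\pi$. This is $\sqrt2$ times the constant in Eq. (9). Taking $\kappa=\frac12$ and $T\ge d\log(2d^2)$ gives the convenient form
$$\big(\mathbb E\,S_T(m)^2\big)^{1/2}\le6.12\,\sqrt{c_m}\;G/\delta.\tag{10}$$
For shorter runs, the worst-case gain over isotropic noise is still of order $\sqrt{T/\log(2d)}$.

**Theorem 4 (Low-rank memory).** *Run Algorithm 1 with $r<d$, and define $C_t$ by Eq. (4). For every $t$ and every $0\le k\le r$,*
$$\operatorname{tr}\Sigma_t\le ds^2+\sigma^2\operatorname{tr}C_t+\frac{\sigma^2d}{r+1-k}\sum_{i>k}\lambda_i(C_t).\tag{11}$$
*Fix $k\le r$ and $\tau\ge0$, and put $\chi=1+d\tau/(r+1-k)$. Use the parameters of Theorem 3(a), with $\sigma^2$ divided by $\chi$. Suppose that Assumptions 1–2 hold and that the run satisfies $\mathbb E\sum_{i>k}\lambda_i(C_t)\le\tau G^2$ for all $t\le T+1$. Then the radius is at most $\delta$, and Eq. (8) holds with its right side multiplied by $\sqrt\chi$.*

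The choice $k=0$, $\tau=1$ is always valid. It gives sharpness $O\big((G/\delta)\sqrt{d/(r+1)}\big)$ once $T\ge d\log(2d^2)$. If the tail fraction is $\tau=O((r+1-k)/d)$, truncation costs only a constant factor. The leading eigenspace of $C_t$ may change with $t$, as it does in the measurements of [1].

## 5 Consequences for Training

Throughout this section the loss $L_t\equiv L$ is fixed, Assumptions 1–2 hold, and $r=d$.

**A Single Smoothed Loss.** Holding the weights fixed turns the time average into the Hessian of one function.

**Corollary 1.** *Fix $w_t\equiv w$ and use the parameters of Theorem 3(a) with $\kappa=\frac12$ and $T=\lceil d\log(2d^2)\rceil$. Then $\tilde L=\frac1T\sum_tL^{\Sigma_t}$ satisfies*
$$\mathbb E\sup_x|\tilde L(x)-L(x)|\le G\delta,\qquad\mathbb E\sup_{\|x-w\|\le\delta/\sqrt{2d}}\|\nabla^2\tilde L(x)\|\le15\,G/\delta.$$

So $O(d\log d)$ stochastic gradients suffice to obtain the Lasry–Lions order of curvature on a small ball around any prescribed point.

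**The Unsmoothed Hessian.** For smooth losses, the ceiling restricts where training can settle.

**Corollary 2.** *Suppose that $\nabla^2L$ exists and is $M$-Lipschitz in operator norm. Run Algorithm 1 with any base optimizer. Almost surely, on the event that $w_t\to w_*$ and $\limsup_T\frac1T\sum_{t\le T}\|g_t\|^2\le\bar g^2<\infty$,*
$$\|\nabla^2L(w_*)\|\le\beta+M\sqrt{ds^2+\sigma^2\bar g^2}.$$

With a small floor, a run whose observed gradients become small can converge only to a point of sharpness at most about $\beta$. This holds however small the learning rate is.

**Convergence.** The ceiling can be obtained together with optimization guarantees.

**Theorem 5.** *Use the parameters of Theorem 3(a) with $\kappa=\frac12$.*

*(a) Let $L$ be convex, with a minimizer $w_*$ such that $\|w_1-w_*\|\le D$, and let $T\ge d\log(2d^2)$. Take $\delta=D/\sqrt T$ and $w_{t+1}=w_t-\eta g_t$ with $\eta=D/(G\sqrt T)$. Then*
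$$\mathbb E\,L\Big(\frac1T\sum_tw_t\Big)-L(w_*)\le\frac{2GD}{\sqrt T},\qquad\mathbb E\,S_T\le\frac7\eta.$$

*(b) Let $L$ be possibly nonconvex, with $L(x_1)-\inf L\le\Delta$, and let $\Delta,D,\alpha>0$. Put $\delta=\alpha D/(6G)$. There is a base optimizer that uses*
$$\Big\lceil\frac{3\Delta}{D\alpha}\Big\rceil\cdot\Big\lceil\max\Big\{\frac{36G^2}{\alpha^2},\,d\log(2d^2)\Big\}\Big\rceil$$
*gradients and returns a point $x$ and a Gaussian mixture $\mu$ with the following properties. Each component of $\mu$ has mean of norm at most $D$ and covariance at least $\delta^2I/(2d)$. Moreover, $\mathbb E\int\|y\|\,d\mu(y)\le D+\delta$, and $\tilde L=\int L(\cdot+y)\,d\mu(y)$ satisfies*
$$\mathbb E\|\nabla\tilde L(x)\|\le\alpha,\qquad\mathbb E\|\nabla^2\tilde L(x)\|\le\frac{37\,G^2}{\alpha D}.$$

In (a), SGD keeps its usual rate up to a factor of two, while the time-averaged smoothed curvature is $O(1/\eta)$. Isotropic noise of the same radius guarantees only $O(\sqrt d/\eta)$.

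## 6 Conclusion

Matching the perturbation covariance to the gradients creates a feedback loop that limits the time-averaged curvature of the smoothed loss. For Lipschitz losses with bounded gradient second moments, the resulting trade-off between radius, sharpness and training time is optimal among Gaussian rules up to a logarithmic factor. The guarantee does not depend on the base optimizer, so it applies separately to each client of a heterogeneous federated system.

## Appendix

- Appendix A: Limitations.
- Appendices B–E: Proofs of Theorems 1–4.
- Appendix F: Proofs for Section 5.

## A Limitations

Our main bound concerns the smoothed loss and an average over time. It does not give a dimension-free bound on $\|H_t\|$ at each step. Corollary 2 restricts the possible limits of training but does not assert convergence. The term $\sqrt{d/T}$ in the lower bound uses noisy gradients, and we do not determine the optimal dependence on $T$ for exact gradients. We prove no test-error bound and report no experiments.

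## B Proof of Theorem 1

We first record two Gaussian identities. Let $L$ be Lipschitz and $\epsilon\sim\mathcal N(0,\Sigma)$. Then $\nabla L^\Sigma(x)=\mathbb E\nabla L(x+\epsilon)$. Differentiating the Gaussian density once more gives
$$\nabla^2L^\Sigma(w+h)=\mathbb E\big[\nabla L(w+\epsilon)\,\zeta_h^\top\big],\qquad\zeta_h=\Sigma^{-1}(\epsilon-h)\,e^{h^\top\Sigma^{-1}\epsilon-h^\top\Sigma^{-1}h/2}.\tag{12}$$
The square of the exponential factor equals $e^{h^\top\Sigma^{-1}h}$ times the density of $\mathcal N(2h,\Sigma)$ relative to $\mathcal N(0,\Sigma)$. Hence, if $h^\top\Sigma^{-1}h\le m^2$,
$$\mathbb E[\zeta_h\zeta_h^\top]=e^{h^\top\Sigma^{-1}h}\big(\Sigma^{-1}+\Sigma^{-1}hh^\top\Sigma^{-1}\big)\preceq c_m\Sigma^{-1}.\tag{13}$$

*Proof of Theorem 1.* The right side of Eq. (3) takes values in the compact convex set $\{\Sigma\succeq s^2I:\operatorname{tr}\Sigma\le ds^2+\sigma^2G^2\}$. It is continuous on this set, because $\nabla L$ is bounded and the Gaussian density varies continuously in $L^1$. Brouwer's theorem gives a solution, and every solution lies in the set.

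Fix a solution, and put $H=\nabla^2L^\Sigma(w)$ and $g=\nabla L(w+\epsilon)$. Eq. (12) with $h=0$ gives $\mathbb E[g\epsilon^\top]=H\Sigma$. Therefore
$$0\preceq\mathbb E[(g-H\epsilon)(g-H\epsilon)^\top]=\mathbb E[gg^\top]-H\Sigma H.$$
If $Hv=\lambda v$ with $\|v\|=1$, Eq. (3) yields $v^\top\Sigma v\ge s^2+\sigma^2\lambda^2\,v^\top\Sigma v$. Thus $\sigma|\lambda|<1$. ∎

## C Proof of Theorem 2

The scalar potential $\log\det\Sigma_t$ would control only $\|H_t\|_F^2/d$, which permits an eigenvalue of order $\sqrt d/\sigma$. We therefore work with the whole matrix $\log\Sigma_t$. For $\Sigma\succ0$, define
$$R_u=(\Sigma+uI)^{-1},\qquad J_\Sigma(g)=\int_0^\infty R_u\,gg^\top R_u\,du.$$
The matrix $J_\Sigma(g)$ is the derivative of the logarithm at $\Sigma$ in the direction $gg^\top$.

**Lemma 1 (Logarithmic Cramér–Rao inequality).** *Let $g,\zeta$ be square-integrable random vectors and let $\omega\ge1$ be a random scalar. Suppose that $H=\mathbb E[g\zeta^\top]$ is symmetric and that $\mathbb E[\omega\,\zeta\zeta^\top]\preceq K\Sigma^{-1}$. Then every orthogonal projector $P$ satisfies*
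$$\|PHP\|_F^2\le\frac{4K}\pi\operatorname{tr}\Big(P\,\mathbb E\frac{J_\Sigma(g)}\omega\Big).$$

*Proof.* Let $\psi(y)=\frac4\pi\frac y{1+y^2}$. Then
$$\psi(1/y)=\psi(y),\qquad\int_0^\infty\frac{\psi(y)}y\,dy=2,\qquad\int_0^\infty\psi(y)^2\,dy=\frac4\pi.$$
For $b,b'>0$, put $x=b/b'$ and
$$k(b,b')=\int_0^\infty\frac{\psi(u/b')}{b+u}\,du.$$
The substitution $u=b'y$ in $k(b,b')$, and $u=b/y$ in $k(b',b)$, gives
$$k(b,b')+k(b',b)=\int_0^\infty\psi(y)\Big(\frac1{x+y}+\frac x{y(x+y)}\Big)dy=\int_0^\infty\frac{\psi(y)}y\,dy=2.\tag{14}$$

Let $\Psi_u=\psi(u\Sigma^{-1})$. Evaluating on each eigenvalue of $\Sigma$ shows that
$$\int_0^\infty\Psi_u\Sigma^{-1}\Psi_u\,du=\frac4\pi I.\tag{15}$$

Put $Y=PHP$, and use an eigenbasis of $\Sigma$ with eigenvalues $b_i$. Both $Y$ and $H$ are symmetric, so Eq. (14) gives
$$\int_0^\infty\operatorname{tr}(YR_uH\Psi_u)\,du=\sum_{i,j}Y_{ij}H_{ij}\,k(b_i,b_j)=\sum_{i,j}Y_{ij}H_{ij}=\|Y\|_F^2.$$
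Substitute $H=\mathbb E[g\zeta^\top]$ and use $PY=Y$. By Cauchy–Schwarz,
$$\begin{aligned}\|Y\|_F^2&=\int_0^\infty\mathbb E\,\langle Y\Psi_u\zeta,\;PR_ug\rangle\,du\\&\le\Big(\int_0^\infty\mathbb E\,\omega\|Y\Psi_u\zeta\|^2du\Big)^{1/2}\Big(\int_0^\infty\mathbb E\frac{\|PR_ug\|^2}\omega\,du\Big)^{1/2}.\end{aligned}$$
By the hypothesis on $\zeta$ and Eq. (15), the first integral is at most $\frac{4K}\pi\|Y\|_F^2$. The second equals $\operatorname{tr}(P\,\mathbb E[J_\Sigma(g)/\omega])$. Squaring and dividing by $\|Y\|_F^2$ proves the claim, which is trivial if $Y=0$. ∎

**Lemma 2.** *If $a>0$ and $\ell\ge a\,g^\top\Sigma^{-1}g$, then*
$$0\preceq aJ_\Sigma(g)\preceq\ell I,\qquad\log(\Sigma+agg^\top)-\log\Sigma\succeq\frac{aJ_\Sigma(g)}{1+\ell}.$$

*Proof.* We have $gg^\top\preceq(g^\top\Sigma^{-1}g)\Sigma$ and $\int_0^\infty R_u\Sigma R_u\,du=I$. These give the first claim. The resolvent formula for the logarithm and the Sherman–Morrison identity give
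$$\log(\Sigma+agg^\top)-\log\Sigma=\int_0^\infty\big[R_u-(\Sigma+agg^\top+uI)^{-1}\big]du=\int_0^\infty\frac{aR_ugg^\top R_u}{1+a\,g^\top R_ug}\,du.$$
Every denominator is at most $1+\ell$. ∎

*Proof of Theorem 2.* Define
$$a=\frac{\gamma\sigma^2}{1-\gamma},\qquad\ell_t=\frac{a\|g_t\|^2}{s^2},\qquad X_t=\frac{aJ_{\Sigma_t}(g_t)}{1+\ell_t},\qquad W_t=\frac{aJ_{\Sigma_t}(g_t)}{1+2\ell_t}.$$

**Step 1: The potential telescopes.** Eq. (5) says that $\Sigma_{t+1}\succeq(1-\gamma)(\Sigma_t+ag_tg_t^\top)$. We use operator monotonicity of the logarithm, Lemma 2, and the bound $-\log(1-\gamma)\le\gamma/(1-\gamma)=a/\sigma^2$. They give
$$\log\Sigma_{t+1}\succeq\log\Sigma_t+X_t-\frac a{\sigma^2}I.$$
Summing and using $\Sigma_1\succeq s^2I$, we obtain
$$\sum_{t=1}^TX_t\preceq\Big(\frac{aT}{\sigma^2}+\log\frac{\|\Sigma_{T+1}\|}{s^2}\Big)I.\tag{16}$$

**Step 2: Concentration in all directions.** By Lemma 2, the eigenvalues of $X_t$ lie in $[0,x_t]$, where $x_t=\ell_t/(1+\ell_t)$. On this interval, $1-e^{-y}\ge y/(1+y)\ge y/(1+x_t)$. Hence
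$$I-e^{-X_t}\succeq\frac{X_t}{1+x_t}=W_t.$$
Since $\log Y\preceq Y-I$ for $Y\succ0$, it follows that $\log\mathbb E_te^{-X_t}\preceq-\mathbb E_tW_t$.

Let $A_T=\sum_{t\le T}(\mathbb E_tW_t-X_t)$, with $A_0=0$. Lieb's theorem [18] states that $Y\mapsto\operatorname{tr}\exp(A+\log Y)$ is concave on positive definite matrices, for every symmetric $A$. Jensen's inequality and monotonicity of the trace exponential therefore give
$$\mathbb E_T\operatorname{tr}e^{A_T}\le\operatorname{tr}\exp\big(A_{T-1}+\mathbb E_TW_T+\log\mathbb E_Te^{-X_T}\big)\le\operatorname{tr}e^{A_{T-1}}.$$
Thus $\operatorname{tr}e^{A_T}$ is a nonnegative supermartingale with initial value $d$. Ville's inequality and Jensen's inequality yield
$$\Pr\Big[\sup_T\lambda_1(A_T)\ge\log\frac dp\Big]\le p,\qquad\mathbb E\,\lambda_1(A_T)\le\log d.\tag{17}$$

**Step 3: Curvature forces the potential to grow.** Condition on $\mathcal F_t$, and let $h^\top\Sigma_t^{-1}h\le m^2$. By Eq. (12) and Assumption 2,
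$$H_t(h):=\nabla^2L_t^{\Sigma_t}(w_t+h)=\mathbb E_t[g_t\zeta_h^\top].$$
Take $\omega=1+2\ell_t$. Since $a\le2\gamma\sigma^2$,
$$\mathbb E[\omega\mid\mathcal F_t,\epsilon_t]\le1+\frac{4\gamma\sigma^2G^2}{s^2}=\frac\pi4\sigma^2\beta^2.$$
The vector $\zeta_h$ is determined by $\mathcal F_t$ and $\epsilon_t$. By Eq. (13), Lemma 1 therefore applies with $K=\frac\pi4c_m\sigma^2\beta^2$, and gives
$$\|PH_t(h)P\|_F^2\le\frac{c_m\sigma^2\beta^2}a\operatorname{tr}(P\,\mathbb E_tW_t).\tag{18}$$
Once the conditional law of $(\epsilon_t,g_t)$ is fixed, this is a deterministic inequality. It holds for all $P$, $m$ and admissible $h$ simultaneously.

**Step 4: Summation.** We have $\sum_t\mathbb E_tW_t=\sum_tX_t+A_T$. Sum Eq. (18), divide by $T\operatorname{rank}P$, and apply Eq. (16):
$$S_T(m)^2\le c_m\beta^2\Big(1+\frac{\sigma^2}{aT}\Big[\log\frac{\|\Sigma_{T+1}\|}{s^2}+\lambda_1(A_T)\Big]\Big).$$
Eq. (6) follows from the first part of Eq. (17) and $\sigma^2/a\le1/\gamma$. For Eq. (7), take expectations, then use the second part of Eq. (17) and $\mathbb E\log\|\Sigma_{T+1}\|\le\log\delta^2$. ∎

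## D Proof of Theorem 3

**(a)** We have $\kappa\Lambda\le e^{-1}+\log d\le d$, so $\gamma\le\frac12$. By Eq. (4), $\mathbb E\operatorname{tr}\Sigma_t\le ds^2+\sigma^2G^2=\delta^2$ for every $t$. Also $\log(d\delta^2/s^2)=\Lambda$, and
$$\frac{4\gamma\sigma^2G^2}{s^2}\le\frac{4\gamma d}\kappa=2\sqrt{\frac{d\Lambda}{\kappa T}}=\frac\Lambda{\gamma T}.$$
Substitution into Eq. (7) gives Eq. (8).

**(b)** For $i\in\{1,\dots,d\}$ and $q\in(0,1]$, consider
$$L(x)=G\sqrt q\,|x_i|,\qquad w_t=0,\qquad g_t=\frac G{\sqrt q}\,\xi_t\operatorname{sign}(\epsilon_{t,i})\,e_i,$$
where the $\xi_t$ are independent Bernoulli$(q)$ variables. Assumptions 1–2 hold. Differentiating the Gaussian smoothing of $|x_i|$ twice gives
$$S_T\ge\frac1T\sum_t(H_t)_{ii}=G\sqrt{\frac{2q}\pi}\cdot\frac1T\sum_t(\Sigma_t)_{ii}^{-1/2}.\tag{19}$$
For $q=1$, the radius constraint and convexity of $y\mapsto y^{-1/2}$ give $\mathbb E\,S_T\ge\sqrt{2/\pi}\,G/\delta$.

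Next let $\Sigma_t^0$ be the covariances that the rule chooses on the instance $L=0$, $g_t=0$. The radius constraint provides an index $i$ with
$$\frac1T\sum_t\mathbb E(\Sigma_t^0)_{ii}\le\frac{\delta^2}d.$$
Use this index and $q=1/(2T)$. Couple the two runs through the rule's random seed and the standard Gaussian vectors that generate the perturbations. The event $\xi_1=\dots=\xi_T=0$ is independent of these variables and has probability at least $\frac12$. On this event, $\Sigma_t=\Sigma_t^0$ for all $t\le T$. Eq. (19) and Jensen's inequality give
$$\mathbb E\,S_T\ge\frac12\,G\sqrt{\frac{2q}\pi}\,\frac{\sqrt d}\delta=\sqrt{\frac2\pi}\,\frac G\delta\sqrt{\frac d{8T}}.$$
Choosing the worse of the two instances proves Eq. (9).

**(c)** If the rule ignores the gradients, then $\Sigma_t=\Sigma_t^0$ on every instance. Use the same index $i$ with $q=1$ in Eq. (19). ∎

## E Proof of Theorem 4

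By induction, $B_t$ has rank at most $r$ and $0\preceq B_t\preceq\sigma^2C_t$. The matrix $\tilde B_j$ has rank at most $r+1$. Hence $B_{j+1}=\tilde B_j-\nu_j\Pi_j$, where $\Pi_j$ projects onto $r+1$ leading eigenvectors of $\tilde B_j$.

Fix $t$ and a realization of the run. Let $Q$ project onto the orthogonal complement of $k$ leading eigenvectors of $C_t$. Since $\operatorname{tr}(Q\Pi_j)\ge r+1-k$,
$$\operatorname{tr}(QB_{j+1})\le(1-\gamma)\operatorname{tr}(QB_j)+\gamma\sigma^2\|Qg_j\|^2-(r+1-k)\nu_j.$$
Unroll this inequality and use $\rho_t-s^2=\sum_{j<t}(1-\gamma)^{t-1-j}\nu_j$:
$$0\le\operatorname{tr}(QB_t)\le\sigma^2\sum_{i>k}\lambda_i(C_t)-(r+1-k)(\rho_t-s^2).$$
Together with $\operatorname{tr}\Sigma_t\le d\rho_t+\sigma^2\operatorname{tr}C_t$, this proves Eq. (11).

Under the tail hypothesis, $\mathbb E\operatorname{tr}\Sigma_t\le ds^2+\chi\sigma^2G^2=\delta^2$ for $t\le T+1$. The calculation in Appendix D(a) then applies, with $1/\sigma$ larger by the factor $\sqrt\chi$. ∎

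## F Proofs for Section 5

We use repeatedly that $|L^\Sigma-L|\le G\sqrt{\operatorname{tr}\Sigma}$.

**Corollary 1.** The first bound follows from the radius constraint. If $\|h\|\le s=\delta/\sqrt{2d}$, then $h^\top\Sigma_t^{-1}h\le1$ for every $t$. As in Eq. (2), $\|\nabla^2\tilde L(w+h)\|\le S_T(1)$. Now apply Eq. (10) and $6.12\sqrt{2e}<15$. ∎

**Corollary 2.** On the stated event, Eq. (4) gives $\|\Sigma_{T+1}\|=O(T)$. Apply Eq. (6) along a sequence $p\to0$. It follows that $\limsup_TS_T\le\beta$ almost surely on this event. The Hessian is Lipschitz, so
$$\|H_t-\nabla^2L(w_*)\|\le M\big(\|w_t-w_*\|+\sqrt{\operatorname{tr}\Sigma_t}\big).$$
Eq. (4) also gives $\frac1T\sum_t\operatorname{tr}\Sigma_t\le ds^2+\frac{\sigma^2}T\sum_t\|g_t\|^2$. Average the displayed inequality over $t$, apply Eq. (2) and Cauchy–Schwarz, and let $T\to\infty$. ∎

**Theorem 5(a).** Expanding $\|w_{t+1}-w_*\|^2$ and summing gives
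$$\mathbb E\sum_t\langle g_t,w_t-w_*\rangle\le\frac{D^2}{2\eta}+\frac{\eta TG^2}2=GD\sqrt T.$$
The function $L^{\Sigma_t}$ is convex and is at least $L$. Hence
$$\mathbb E_t\langle g_t,w_t-w_*\rangle\ge L^{\Sigma_t}(w_t)-L^{\Sigma_t}(w_*)\ge L(w_t)-L(w_*)-G\sqrt{\operatorname{tr}\Sigma_t}.$$
By convexity, the expected optimality gap is at most $GD/\sqrt T+G\delta=2GD/\sqrt T$. The curvature bound is Eq. (10) with $G/\delta=1/\eta$. ∎

**Theorem 5(b).** Let $N$ and $T$ be the first and second factors in the gradient count. Run $N$ windows of $T$ steps, restarting Algorithm 1 in each window.

In window $n$, set $v_1=0$. At step $t$, draw an independent uniform $\theta_t\in[0,1]$, and set
$$w_t=x_n+\theta_tv_t,\qquad v_{t+1}=\operatorname{Proj}_{\|v\|\le D}(v_t-\eta g_t),\qquad\eta=\frac D{G\sqrt T}.$$
The history $\mathcal F_t$ includes $\theta_t$. At the end of the window, let $x_{n+1}=x_n+v_j$ for a uniformly random $j\in\{1,\dots,T\}$.

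Define $\mu_n=\frac1T\sum_t\mathcal N(\theta_tv_t,\Sigma_t)$, and let $\tilde L_n$ be the corresponding smoothed loss. The claims about the components and the first moment of $\mu_n$ follow from the construction and Theorem 3(a). Moreover,
$$\nabla\tilde L_n(x_n)=\frac1T\sum_t\mathbb E_tg_t,\qquad\nabla^2\tilde L_n(x_n)=\frac1T\sum_tH_t.$$
Eqs. (2) and (10) give $\mathbb E\|\nabla^2\tilde L_n(x_n)\|\le6.12\,G/\delta\le37G^2/(\alpha D)$.

Both $v_t$ and $\Sigma_t$ are determined before $\theta_t$ is drawn. Conditionally on the history up to that moment, the expectation of $\langle g_t,v_t\rangle$ is
$$L^{\Sigma_t}(x_n+v_t)-L^{\Sigma_t}(x_n)\ge L(x_n+v_t)-L(x_n)-2G\sqrt{\operatorname{tr}\Sigma_t}.$$
Projected gradient descent satisfies, for every realization and every $\|v\|\le D$,
$$\sum_t\langle g_t,v_t-v\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.$$
Choose $v$ of norm $D$ opposite to $\sum_tg_t$. Orthogonality of martingale differences gives $\mathbb E\|\sum_t(g_t-\mathbb E_tg_t)\|\le G\sqrt T$. Combining these three bounds,
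$$\mathbb E\,L(x_{n+1})-\mathbb E\,L(x_n)\le-D\,\mathbb E\|\nabla\tilde L_n(x_n)\|+\frac{2DG}{\sqrt T}+2G\delta.$$
Summing over windows yields
$$\frac1N\sum_{n=1}^N\mathbb E\|\nabla\tilde L_n(x_n)\|\le\frac\Delta{ND}+\frac{2G}{\sqrt T}+\frac{2G\delta}D\le\alpha.$$
Return $(x_n,\mu_n)$ for a uniformly random $n\in\{1,\dots,N\}$. ∎
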